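# Minimizing the Number of Paths at Optimal Congestion Is NP-Hard to Approximate Within $m^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

Abstract— **In a network with $m$ edges, any $k$ demands can be routed at minimum congestion on at most $k+m$ paths, and the *SimPol* algorithm of Mirrokni, Thottan, Uzunalioglu and Paul finds such a routing in polynomial time. They asked whether the number of paths can be approximated within a constant factor when there are few demands. We show that, unless P = NP, their bound is essentially the best possible. For every $\varepsilon>0$, it is NP-hard to distinguish networks whose minimum congestion is attained with at most $m^{\varepsilon}$ paths from networks in which attaining it exactly takes at least $m^{1-\varepsilon}$ paths. This holds for undirected networks with unit capacities and a constant number of demands, the constant depending on $\varepsilon$. The reduction is deterministic and does not use the PCP theorem. It first uses hashing to obtain a linear system whose sparse solutions decode to satisfying assignments. It then nests copies of that system inside an undirected network that a small number of paths can saturate.**

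## I. Introduction

Splitting traffic over several paths lowers congestion, but each path has to be signaled, monitored and repaired. A planner therefore wants the best congestion that the network allows, with as few paths as possible.

Linear programming gives a general answer. A basic optimal solution of the path formulation has at most $k+m$ nonzero variables, and *SimPol* [1] computes one in polynomial time. Basic solutions also underlie the label bound of Applegate and Thorup [2]. Since every demand needs a path, *SimPol* has approximation ratio $1+m/k$.

### A. Problem Motivation

This ratio is at most 2 when $k\ge m$. When the demands are few it is close to $m$, and [1] asks whether a constant is possible in that case. The hope is natural. The bound $k+m$ only counts constraints, and it takes no advantage of an instance that has a very small optimal routing. Suppose, for example, that one path per demand already attains the minimum congestion. Can an efficient algorithm then get by with far fewer than $m$ paths?

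**Contributions of this work:** We prove that it cannot, unless P = NP. If the minimum congestion must be met exactly, the number of paths is NP-hard to approximate within $m^{1-\varepsilon}$, even in undirected unit-capacity networks with $2^{O(1/\varepsilon)}$ demands. For $k=\Theta(m^\kappa)$ unit demands and any fixed $0<\kappa<1$, it is NP-hard to tell whether one path per demand suffices or $m^{1-\varepsilon}$ paths are needed. Thus the ratio $1+m/k$ is optimal up to a factor $m^\varepsilon$ throughout this range.

Section II states the main theorem and reviews earlier work. Section III constructs the linear system, and Section IV turns it into a network. Section V derives consequences. Sections VI and VII give a discussion and a conclusion.

## II. Problem Formulation

Let $G$ be an undirected network with $m$ edges and capacities $c(e)$. Parallel edges are allowed. There are $k$ demands $(s_i,t_i,d_i)$. A *routing* divides each $d_i$ into positive real amounts and sends them along $s_i$–$t_i$ paths. The load $b(e)$ is the total flow on $e$ in both directions, and the congestion is $\max_e b(e)/c(e)$. Paths are counted separately for each demand. We study the two problems of [1].

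- ***MinCon*:** Among the routings of minimum congestion, find one with the fewest paths.
- ***MinBan*:** Among the routings that minimize $\sum_e b(e)$ subject to $b\le c$, find one with the fewest paths.

### A. Complexity Issues and Related Work

**Theorem 2.1:** For every $\varepsilon\in(0,1)$ there is an integer $k_\varepsilon=2^{O(1/\varepsilon)}$ for which the following problem is NP-hard. The input is an undirected network with $m$ unit-capacity edges and $k_\varepsilon$ demands. The demand values are integers with sum at most $m^\varepsilon$, and the minimum congestion is exactly 1. Distinguish between:

- **YES:** There are pairwise edge-disjoint paths, $d_i$ of them for each demand $i$. In particular, congestion 1 is attained with at most $m^\varepsilon$ paths.
- **NO:** Every routing of congestion 1 uses at least $m^{1-\varepsilon}$ paths.

It is shown in [1] that deciding whether $k+m-2$ paths suffice is NP-complete. That reduction has $m=2$, so it separates only $k$ paths from $k+1$. Decomposing a given flow into the fewest paths is APX-hard [3]; see [4], [5] for recent work on that problem. Baier, Köhler and Skutella [6] fix the number of paths and maximize the flow. With one path per demand, undirected congestion minimization has a nearly doubly logarithmic lower bound under a stronger complexity assumption [7]. We know of no published lower bound for *MinCon* that is polynomial in $m$.

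The proof draws on several earlier ideas.

- Barto and Kozik [8] showed, without the PCP theorem, that it is hard to find locally consistent lists of constant size. The proof of polynomial hardness for the closest vector problem in [9] decodes sparse solutions of linear constraints on algebraic evaluation tables. Section III is in the same spirit, but it needs lists almost as large as the alphabet.
- Our local distributions are those of Sherali and Adams [10]. Our hash functions are the expanders of Guruswami, Umans and Vadhan [11], whose linearity was noted by Cheraghchi [12].
- Decoding along a tree of hashes is used in group testing [13]. Dispersers were used to obtain near-linear gaps in [14]. Amplifying a gap by self-composition is standard [15].
- Itai [16] encoded linear programs as directed two-commodity flows. Saturating an acyclic network in order to pass to undirected graphs is also a known device [17].

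A direct use of the last two encodings can require about as many paths as there are edges, which would destroy the gap. Section IV avoids this. Apart from standard facts about linear programs and flows, the proof relies only on [11, Theorem 3.3] and the construction of irreducible polynomials in [18].

## III. A Linear System Whose Sparse Solutions Can Be Decoded

Fix a constant integer $r\ge10$. Let $\varphi$ be a 3-CNF formula in variables $z_1,\dots,z_n$. We may assume that $n\ge r$ is a power of 2, that the clauses are distinct, and that each clause has three distinct variables. There are then at most $4n^3/3$ clauses. Put

$$h=n^r,\qquad q=n^8h,\qquad K=h^r/4,\qquad \eta=n^{-6}.$$

All constants hidden in $O(\cdot)$ below are absolute.

### A. The hash functions

Let $E(Y)$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$. It can be found in deterministic polynomial time [18]. For $z\in\mathbb F_2^n$, let $f=\sum_a z_aY^{a-1}$ and $f_i=f^{h^i}\bmod E$. For $y\in\mathbb F_q$, define

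$$\Gamma_y(z)=(f_0(y),\dots,f_{r-1}(y))\in\mathbb F_q^r .$$

Since $h$ and $q$ are powers of 2, each $\Gamma_y$ is $\mathbb F_2$-linear.

Theorem 3.3 of [11] states that every set $Z$ of at most $h^r$ inputs satisfies $\sum_y|\Gamma_y(Z)|\ge(q-(n-1)(h-1)r)\,|Z|$. With our parameters this gives

$$\sum_{y\in\mathbb F_q}|\Gamma_y(Z)|\ \ge\ (1-\eta)\,q\,|Z|\qquad\text{whenever }|Z|\le 4K. \tag{1}$$

The next lemma says that if all hashes of a random vector are concentrated on short lists, then a single hash nearly determines the vector.

**Lemma 3.1:** Let $\rho$ be a random vector in $\mathbb F_2^n$. Suppose that for every $y$ there is a set $L_y$ with $|L_y|\le K$ and $\Pr[\Gamma_y(\rho)\notin L_y]\le\beta$. Then there are $y\in\mathbb F_q$ and a map $R:\mathbb F_q^r\to\mathbb F_2^n$ such that
$$\Pr[R(\Gamma_y(\rho))\ne\rho]\le2\beta+\eta .$$

The proof is in the Appendix.

### B. The system

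Halve $\{1,\dots,n\}$ repeatedly to obtain a binary tree of $2n-1$ intervals. For each interval $I$ and each $y\in\mathbb F_q$, introduce a variable $W_{I,y}$ with range $\mathbb F_q^r$. Its intended value is the hash under $\Gamma_y$ of $z$ with the coordinates outside $I$ set to zero. There are three kinds of constraints:

- the clauses of $\varphi$, on the Boolean variables $z_a$;
- $W_{\{a\},y}=\Gamma_y(z_ae_a)$, where $e_a$ is the $a$-th unit vector;
- $W_{I,y}=W_{I',y}+W_{I'',y}$, where $I'$ and $I''$ are the halves of $I$.

Let $B$ be the number of variables, including the $z_a$. Let $N$ be the number of pairs $(X,x)$ consisting of a variable and a value in its range. Then

$$B\le 2nq\le h^2,\qquad h^r\le N\le Bq^r\le h^{r+10}. \tag{2}$$

An assignment to a set $T$ of variables is *valid* if it satisfies every constraint whose variables all lie in $T$. Every assignment to a single variable is valid.

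A *local solution* gives, for every $T$ with $1\le|T|\le5$, a probability distribution $\mu_T$ on the valid assignments to $T$, such that

$$\mu_T(\gamma)=\sum_{\omega:\ \omega|_T=\gamma}\mu_{T^*}(\omega)\qquad\text{for all }\emptyset\ne T\subsetneq T^*,\ |T^*|=5,\text{ and valid }\gamma. \tag{3}$$

This is a linear program of polynomial size. A satisfying assignment of $\varphi$ gives a local solution in which every $\mu_T$ is a point mass.

**Theorem 3.2:** Suppose that in some local solution every single variable takes at most $K$ values with positive probability. Then $\varphi$ is satisfiable.

*Proof:* By (3), an event that depends on at most five variables has a well-defined probability. The union bound applies to events that together depend on at most five variables, and we use it only in that way.

Let $\delta_0=0$ and $\delta_{j+1}=8\delta_j+\eta$. We claim that for each interval $I$ of size $2^j$ there is a vector $\rho_I\in\mathbb F_2^n$, supported on $I$ and a function of a single variable $W_{I,y_I}$, such that

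$$\Pr[W_{I,y}\ne\Gamma_y(\rho_I)]\le\delta_j\ \text{ for all }y,\qquad \Pr[z_a\ne(\rho_I)_a]\le\delta_j\ \text{ for all }a\in I. \tag{4}$$

For $I=\{a\}$, apply (1) to $\{0,e_a\}$ to find $y_I$ with $\Gamma_{y_I}(e_a)\neq0$. Let $\rho_I=0$ if $W_{I,y_I}=0$, and let $\rho_I=e_a$ otherwise. Then $\rho_I=z_ae_a$ with probability 1, so (4) holds.

Now let $I$ have halves $I',I''$ that satisfy (4) with error $\delta$. The vector $\rho=\rho_{I'}+\rho_{I''}$ is a function of two variables. Consider these two together with $W_{I',y}$, $W_{I'',y}$ and $W_{I,y}$. The sum constraint and the linearity of $\Gamma_y$ give

$$\Pr[W_{I,y}\ne\Gamma_y(\rho)]\le2\delta\qquad\text{for all }y. \tag{5}$$

Apply Lemma 3.1 with $\beta=2\delta$, taking $L_y$ to be the support of $W_{I,y}$. We obtain $y_I$ and a map $R$ with error at most $4\delta+\eta$. Setting the coordinates of $R$ outside $I$ to zero does not increase the error. Let $\rho_I=R(W_{I,y_I})$. By (5),
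$$\Pr[\rho_I\ne\rho]\le6\delta+\eta.$$
Combining this with (5) bounds the first probability in (4) by $8\delta+\eta$. Combining it with (4) for the halves bounds the second by $7\delta+\eta$. Each step involves at most four variables. This proves the claim.

At the root, the error is less than $\eta\,8^{\log_2n}/7=n^{-3}/7$. Let $\rho$ be the root vector. The three variables of a clause satisfy it with probability 1, so $\rho$ violates any given clause with probability less than $3n^{-3}/7$. All of these violation events depend on the same single variable. Their total probability is less than $(4n^3/3)(3n^{-3}/7)<1$. Hence some value of $\rho$ satisfies $\varphi$. ■

## IV. Extension to Undirected Networks

Of the $N$ pairs $(X,x)$, a satisfying assignment uses only $B$. If $\varphi$ is unsatisfiable, every local solution uses more than $K$. We nest $r$ levels of the system, so that one demand is forced onto $K^r$ paths.

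In an undirected network, spare capacity allows unwanted detours. We remove all spare capacity with one filler demand. To keep the number of filler paths small, we lay out the copies one after another along a time axis.

### A. Timed networks

A *timed network* is a graph in which each vertex $u$ has a real time $\tau(u)$, and adjacent vertices have different times. The edge $uv$ has length $|\tau(u)-\tau(v)|$. The unique earliest vertex $p^-$ and the unique latest vertex $p^+$ are the *poles*. A *rail* is a path from $p^-$ to $p^+$ along which time increases.

The network also has *commodities*, one of which is called *principal*. Each commodity has a source and a sink, called its terminals. All terminals and poles are distinct. A *route* of a commodity is a shortest path between its terminals. We require two properties.

- No route contains a pole or a terminal of another commodity.
- Each terminal is *early* or *late*. At an early terminal, every incident route edge leads to a later vertex. At a late terminal, every such edge leads to an earlier vertex.

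A *weighting* gives nonnegative weights to the routes. The load of an edge is the total weight of the routes that use it. The weighting is *balanced* if, at every non-terminal vertex, the edges to earlier vertices carry the same total load as the edges to later vertices.

**Theorem 4.1:** Suppose that a local solution exists. In polynomial time we can construct timed networks $H_0,\dots,H_r$, with a positive integer *value* for each commodity, such that the following hold.

(a) Every local solution yields a balanced weighting of $H_j$ in which each commodity has total weight equal to its value. A local solution of point masses yields integer weights. The principal commodity has value $B^j$.

(b) If $\varphi$ is unsatisfiable, every balanced weighting of $H_j$ that gives the principal commodity positive weight is positive on at least $K^j$ of its routes.

(c) $H_r$ has $2^{r+3}-7$ commodities, of total value $h^{O(r)}$. It has between $h^{r^2}$ and $h^{r^2+O(r)}$ edges. These are covered by $h^{O(r)}$ rails, which the construction provides.

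The next three subsections prove this theorem.

### B. The construction

$H_0$ is a path $p^-,s,t,p^+$ with increasing times. It has one commodity $(s,t)$, of value 1. Properties (a) and (b) are immediate.

We build $H=H_j$ from $H'=H_{j-1}$. Scale the times of $H'$ so that they lie in $[-1,1]$ and every route is shorter than 1. Number the pairs $(X,x)$ as $v=1,\dots,N$. Let $\Lambda$ be a large number, fixed below.

A *fan* consists of a root at time $-\Lambda$ and internally disjoint paths from the root, called *lanes*. The interior vertices of a lane alternate between *peaks*, at times near $\Lambda$, and *valleys*, at time $-\Lambda$. The construction has two sides, $\sigma=+1$ and $\sigma=-1$.

- **Copies:** For each $\sigma$ and $v$, take a copy $H'_{\sigma,v}$ of $H'$ with its times shifted by $4\sigma v$. On each side, form a chain by joining the late pole of each copy to the early pole of the next copy in time.

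- **Access fans:** For each side $\sigma$ and each terminal $u$ of $H'$, add a fan with $N$ lanes. Lane $v$ ends at the copy $u_{\sigma,v}$ of $u$.
  - If $u$ is early, the lane is (root, peak, valley, $u_{\sigma,v}$), and the peak has time $\Lambda-2\sigma v$. The lane has length $5\Lambda+\tau(u)$.
  - If $u$ is late, the lane is (root, peak, $u_{\sigma,v}$), and the peak has time $\Lambda+2\sigma v$. The lane has length $3\Lambda-\tau(u)$.

  We call these peaks *equalizing*, because they make the length independent of $v$. Each commodity of $H'$ gives one *inherited* commodity on each side, whose terminals are the roots of its two access fans. The principal commodity of $H$ is the one on side $+$ inherited from the principal commodity of $H'$.

- **Table fans:** For each $i=2,3,4,5$, add a fan with one lane $(T,\gamma)$ for every set $T$ of $i$ variables and every valid assignment $\gamma$ to $T$. All lanes of the fan end at a common vertex at time $-\Lambda$. This vertex and the root are the terminals of a new commodity. The interior of each lane begins and ends with a peak, and all these peaks have time $\Lambda$.
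  - For $i\le4$, the fan lies on side $+$. Lane $(T,\gamma)$ has one peak for each 5-set containing $T$.
  - For $i=5$, the fan lies on side $-$. Lane $(T,\gamma)$ has one peak for each nonempty proper subset of $T$.

  For $i=1$ we use the access fan at the source of the principal commodity. Its lane $v=(X,x)$ serves as the lane $(\{X\},x)$. Directly after the root, insert in this lane a peak at time $\Lambda$ and a valley for each 5-set containing $X$.

- **Hubs:** Add the following vertices at time $\Lambda^2$.
  - For each terminal $u$ of $H'$ and each $v$, add a hub adjacent to the two equalizing peaks of the lanes that end at $u_{+,v}$ and $u_{-,v}$.
  - For each equation $(T^*,T,\gamma)$ in (3), add a hub. Join it to the peak for $T^*$ on lane $(T,\gamma)$. Also join it to the peak for $T$ on every lane $(T^*,\omega)$ with $\omega|_T=\gamma$.

  Every peak is adjacent to exactly one hub. Every hub is adjacent to exactly one peak on side $+$.

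- **Linking commodity:** Add two terminals at time $\Lambda^2$. Join one to all peaks on side $+$, and the other to all peaks on side $-$.

- **Absorbing commodities:** The lower one has two terminals at time $-\Lambda^3$, each joined to all valleys. The upper one has two terminals at time $\Lambda^3$, each joined to all hubs.

- **Poles:** Add $p^-$ at time $-\Lambda^4$ and $p^+$ at time $\Lambda^4$. Join both to every other vertex outside the copies. Join $p^-$ to the first vertex of each chain, and $p^+$ to the last.

The words peak, valley and hub refer only to vertices added at this step. Set $\Lambda=100(N+P)$, where $P$ is the largest number of peaks on a lane. Within any one fan, all lanes have the same length and the same numbers of peaks and valleys.

### C. Finding the routes

**Lemma 4.2:** The routes of $H$ are exactly the following.

1. For an absorbing commodity, the two-edge paths through a valley (lower) or a hub (upper).
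2. For the linking commodity, the four-edge paths through a peak on side $+$, a hub, and a peak on side $-$.
3. For a table commodity, the lanes of its fan.
4. For an inherited commodity on side $\sigma$, lane $v$ of its first fan, then one of its routes in $H'_{\sigma,v}$, then lane $v$ of its second fan.

*Proof:* 1) The listed paths have equal length, and each is shorter than any edge at a pole of $H$. Any other path that avoids these poles has first and last edges of the same lengths as a listed path, and at least one more edge.

2) If two peaks on opposite sides share a hub, their times sum to $2\Lambda$. So every listed path has length $4(\Lambda^2-\Lambda)$. A path that is no longer than this avoids the poles of $H$ and the absorbing terminals. It can therefore change sides only at a hub.

Its first edge, its last edge and the two edges at that hub each have length at least $\Lambda^2-\Lambda-2N$. If the path has further edges, one of them is incident to a peak. Every edge at a peak has length at least $\Lambda/2>8N$, so the path would be too long.

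3), 4) The listed paths have length at most $(4P+11)\Lambda<\Lambda^2/2$. Every edge at a hub, a linking or absorbing terminal, or a pole of $H$ is longer than $\Lambda^2/2$. Thus a route uses only fans and chains, which proves 3).

A route of an inherited commodity must begin with a whole lane $v$ of one fan and end with a whole lane $v'$ of the other. The lengths of these lanes do not depend on $v$ or $v'$. Every edge that leaves a copy has length at least 2, while the routes of $H'$ are shorter than 1. Hence $v=v'$, and the middle part is a route of that copy. ■

The lemma shows that $H$ is a timed network. The linking and upper absorbing terminals are late, and all its other terminals are early.

### D. Balanced weightings

By Lemma 4.2, a weighting of $H$ induces a weighting of every copy. It also gives each lane a weight, namely the total weight of the routes along it. The balance conditions are as follows.

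- Every route through a copied terminal $u_{\sigma,v}$ uses one edge to an earlier vertex and one to a later vertex. Balance there is automatic.
- Balance at the other vertices of a copy says that the induced weighting is balanced.
- At a peak, both lane edges lead to earlier vertices, and both linking edges lead to later ones. So the lane weight must equal the linking weight through the peak.
- At a valley, the lane weight must equal the lower absorbing weight through the valley.
- At a hub, the linking weight must equal the upper absorbing weight through the hub.

A linking route through a hub uses the hub's one peak on side $+$ and exactly one of its peaks on side $-$. Therefore every balanced weighting satisfies the following at every hub:

$$\text{weight of its lane on side }+\ =\ \text{total weight of its lanes on side }-. \tag{6}$$

Conversely, suppose that weights on the inherited and table commodities satisfy (6) and induce balanced weightings of the copies. Give each linking route the weight of its lane on side $-$. Then choose the absorbing weights as the valleys and hubs require. The result is balanced, and it is integral if the given weights are.

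*Proof of Theorem 4.1:* (a) Let $\mu$ be a local solution. In each copy $H'_{\sigma,v}$ with $v=(X,x)$, use $\mu_X(x)$ times the weighting that $\mu$ yields for $H'$. Extend its routes along the access lanes. Each inherited commodity then has total weight $B$ times its value in $H'$, and the lane $(\{X\},x)$ has weight $B^{j-1}\mu_X(x)$. Give each lane $(T,\gamma)$ with $|T|\ge2$ the weight $B^{j-1}\mu_T(\gamma)$.

Equation (6) holds at the equalizing hubs because the two sides carry the same weights. It holds at the other hubs by (3). So the weights extend to a balanced weighting.

The total weight of each fan is an integer independent of $\mu$. All lanes of a fan have the same numbers of peaks and valleys, so the same is true of the linking and absorbing totals. We take these totals as the values.

(b) Consider a balanced weighting in which the principal commodity has positive weight. By (6), the weights of the lanes $(T,\gamma)$ satisfy (3). Any two variables lie in a common 5-set, so the sum of these weights over $\gamma$ is the same for every $T$. This sum is positive, and dividing by it gives a local solution.

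By Theorem 3.2, more than $K$ lanes $(\{X\},x)$ have positive weight. For each of them, the corresponding copy on side $+$ has a balanced weighting in which its principal commodity has positive weight. By induction, each such copy has at least $K^{j-1}$ principal routes of positive weight. These extend to distinct routes of $H$.

(c) The number of commodities satisfies $k_j=2k_{j-1}+7$ with $k_0=1$. Each step adds at most $a=2^rN^{O(1)}=h^{O(r)}$ edges outside the copies. Hence
$$2N\,|E(H_{j-1})|\le|E(H_j)|\le2N\,|E(H_{j-1})|+a,$$
and (2) gives the bounds on the number of edges.

Suppose that $w_{j-1}$ rails cover $H'$. By concatenating their copies, we cover each chain with $w_{j-1}$ rails of $H$. Every non-pole vertex lies on one of these rails or is adjacent to both poles. Thus every remaining edge lies on some rail, and $w_j\le2w_{j-1}+a$. This gives $w_r=h^{O(r)}$.

Let $D_j$ be the total value. The inherited commodities contribute $2BD_{j-1}$. The equalizing peaks, their hubs and the valleys that follow them account for at most $8BD_{j-1}$ of linking and absorbing weight. Everything else contributes $O(B^5\cdot B^{j-1})$. Hence $D_j\le10BD_{j-1}+O(B^{j+4})$, and $D_r=h^{O(r)}$. ■

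### E. Filling the spare capacity

*Proof of Theorem 2.1:* First test by linear programming whether a local solution exists. If none does, $\varphi$ is unsatisfiable and we have decided it. Otherwise construct $H=H_r$. Let $d_i$ be its values, let $D=\sum_i d_i$, and let $w$ be the number of covering rails.

Give each edge capacity $D$ times the number of covering rails that contain it. Then, for each terminal $u$ of each commodity $i$, add $d_i$ to the capacity of $up^+$ if $u$ is early, and to that of $p^-u$ if $u$ is late.

The demands are the commodities of $H$ with their values, together with a *filler* demand from $p^-$ to $p^+$. The filler's value $d_0$ is the total capacity of the edges at $p^-$, so $d_0\le D(w+2)$.

*A saturating routing exists.* Orient the edges forward in time, and let $\lambda$ be the load of a weighting from Theorem 4.1(a). Then $\lambda\le D\le c$ on every edge. Both $c$ and $\lambda$ have net outflow $d_i$ at an early terminal of commodity $i$, net outflow $-d_i$ at a late one, and net outflow 0 at every other non-pole vertex. Also, $\lambda$ vanishes on the edges at the poles.

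So $c-\lambda$ is a nonnegative flow of value $d_0$ from $p^-$ to $p^+$ in an acyclic graph. It decomposes into rails, and every rail is a shortest path between the poles. We have routed all demands on shortest paths and saturated every edge. Writing $\ell(e)$ for the edge lengths, it follows that

$$\sum_e c(e)\,\ell(e)=\sum_{i\ge0}d_i\operatorname{dist}(s_i,t_i). \tag{7}$$

If $\varphi$ is satisfiable, this routing can be taken to be integral.

*Every optimal routing gives a balanced weighting.* A routing with loads $b$ and congestion $C$ satisfies
$$C\sum_e c(e)\ell(e)\ \ge\ \sum_e b(e)\ell(e)\ \ge\ \sum_{i\ge0}d_i\operatorname{dist}(s_i,t_i).$$
By (7), the minimum congestion is 1. All lengths are positive, so a routing of congestion 1 saturates every edge and uses only shortest paths.

In particular, the filler uses only rails, and its load has net outflow 0 at every non-pole vertex. Subtracting this load from $c$ shows that the other demands form a balanced weighting. If $\varphi$ is unsatisfiable, Theorem 4.1(b) shows that the routing has at least $K^r\ge h^{r^2-1}$ paths.

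*Unit capacities.* Replace each edge $e$ by $c(e)$ parallel unit edges. The minimum congestion is unchanged. An integral routing of congestion 1 becomes a family of edge-disjoint paths. A routing of congestion 1 in the new network projects to one in $H$ with no more paths.

The new network has $2^{r+3}-6$ demands, of total value $h^{O(r)}$, and
$$h^{r^2}\le m\le|E(H)|\,D\,(w+1)=h^{r^2+O(r)}.$$
Thus the total demand is $m^{O(1/r)}$, while the NO case needs $m^{1-O(1/r)}$ paths. A sufficiently large $r=O(1/\varepsilon)$ proves the theorem. ■

## V. Applications

**Corollary 5.1:** For every $\varepsilon>0$, *MinCon* and *MinBan* are NP-hard to approximate within $m^{1-\varepsilon}$. This holds in undirected and in directed networks, with unit capacities and a number of demands that depends only on $\varepsilon$.

*Proof:* Apply Theorem 2.1 with $\varepsilon/3$. On the instances constructed above, every routing that respects the capacities saturates all edges. So the two problems have the same feasible solutions.

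For directed networks, replace each edge $uv$ by two new vertices $a,a'$ and the unit arcs $ua$, $va$, $aa'$, $a'u$, $a'v$. This preserves paths and congestion. It multiplies $m$ by 5 and the bandwidth of every routing by 3. ■

**Corollary 5.2:** Fix $0<\kappa<1$ and $0<\varepsilon<1-\kappa$. Consider undirected unit-capacity networks with $k=\Theta(m^\kappa)$ unit demands. It is NP-hard to distinguish those in which one path per demand attains the minimum congestion from those in which attaining it requires at least $m^{1-\varepsilon}$ paths.

*Proof:* Apply Theorem 2.1 with $\min(\kappa,\varepsilon)/2$, and let $m_0$ be the number of edges. Split every demand into unit demands. Add a separate component with $\lceil m_0^\kappa\rceil$ parallel edges and as many unit demands. The minimum congestion is still 1, and $m\le2m_0$.

In the YES case, one path per demand suffices. In the NO case, an optimal routing gives one for the original instance with no more paths. It therefore has at least $m_0^{1-\varepsilon/2}\ge m^{1-\varepsilon}$ paths, for large $m_0$. ■

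## VI. Discussion

**Comparison with *SimPol*:** On the instances of Corollary 5.2, *SimPol* returns at most $k+m=O(m)$ paths. Unless P = NP, no polynomial-time algorithm always finds an optimal routing with fewer than $m^{1-\varepsilon}$ paths, even when promised that $k$ paths suffice.

**The congestion tradeoff:** The theorem concerns exactly optimal congestion, and a constant relaxation removes the obstruction. Let $0<\delta\le1$. In our instances, cut each unit of demand into $O(\delta^{-2}\log m)$ equal pieces and apply randomized rounding [19]. This gives congestion at most $1+\delta$ with $O(m^\varepsilon\delta^{-2}\log m)$ paths, even in the NO case. The relaxation of congestion proposed in [1] can therefore save a factor that is almost linear in $m$.

**Open Theory Problems:** Our number of demands grows as $\varepsilon$ decreases, so the theorem does not give the best exponent for any one fixed $k$. It also does not address the decomposition of a prescribed flow. Finally, it leaves open how the approximability of the number of paths depends on $\delta$ when $\delta$ is an inverse polynomial in $m$.

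## VII. Conclusion

Assuming P ≠ NP, we have determined the approximability of the number of paths at optimal congestion up to a factor $m^\varepsilon$. There is no constant-factor approximation for few demands, and in the worst case the $k+m$ paths of a basic solution are essentially the best that polynomial time can guarantee. This holds in undirected networks with unit capacities.

## Appendix

**Proof of Lemma 3.1**

*Proof:* Let $S$ be the set of vectors $z$ such that $\Gamma_y(z)\in L_y$ for at least half of all $y$. The expected fraction of $y$ with $\Gamma_y(\rho)\notin L_y$ is at most $\beta$. By Markov's inequality, $\Pr[\rho\notin S]\le2\beta$.

We show that $|S|<4K$. Otherwise, take $Z\subseteq S$ with $|Z|=4K$. Counting hash values inside and outside the lists separately gives
$$\sum_y|\Gamma_y(Z)|\le qK+\tfrac12q|Z|=\tfrac34q|Z|,$$
which contradicts (1).

List $S$ as $g_1,g_2,\dots$ in nonincreasing order of $p_i=\Pr[\rho=g_i]$, and put $p_{|S|+1}=0$. Let $R_y(x)$ be the first $g_i$ with $\Gamma_y(g_i)=x$, or 0 if there is none. Let $\theta_i$ be the fraction of $y$ for which $R_y(\Gamma_y(g_i))\ne g_i$. By (1), for every $j\le|S|$,
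$$\theta_1+\dots+\theta_j=j-\frac1q\sum_y|\Gamma_y(\{g_1,\dots,g_j\})|\le\eta j .$$
Summation by parts gives
$$\sum_ip_i\theta_i=\sum_j(p_j-p_{j+1})(\theta_1+\dots+\theta_j)\le\eta\sum_jj\,(p_j-p_{j+1})\le\eta .$$
Hence some $y$ satisfies $\Pr[\rho\in S\text{ and }R_y(\Gamma_y(\rho))\ne\rho]\le\eta$. Adding $\Pr[\rho\notin S]\le2\beta$ completes the proof. ■
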